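# THE EXACT ORDER OF THE CRITICAL STEP LENGTH OF AN APPROXIMATE PROXIMAL POINT ALGORITHM FOR CO-COERCIVE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bnouhachem, Noor, Khalfaoui and Sheng proposed a logarithmic-quadratic proximal (LQP) method with a combined search direction. They proved convergence when the mapping is co-coercive with modulus $c$ and the proximal parameter $\beta$ stays below $4c(1-\mu)$. In this paper, we determine how far this restriction can be relaxed. Put $\kappa=\beta/((1+\mu)c)$, and consider runs with constant $\beta$ and constant step length $\alpha\le1$ that pass the accuracy test of the method at every iteration. For dimension $n\ge10$ and $\kappa\ge1$, the critical value of $\alpha$ is $1/\sqrt{\kappa\min\{n,\kappa\}}$, up to factors depending only on the fixed parameters of the method. Below this order, every such run on a solvable problem converges. Above it, we construct strongly monotone problems on which the method is periodic. We also show that the self-adaptive algorithm can cycle, whatever positive cap is imposed on its step length, if the cap is chosen without knowledge of $c$.

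**Keywords:** Nonlinear complementarity problems, Co-coercive operator, Logarithmic-quadratic proximal method, Critical step length, Periodic orbit.

**2000 AMS Classification:** 90 C 33, 49 J 40, 65 K 10.

## 1. Introduction

Given $F:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$
The LQP method of Auslender, Teboulle and Ben-Tiba [1] replaces (1.1) by a sequence of equations with positive solutions. He, Liao and Yuan [8] and Xu, He and Yuan [13] developed prediction-correction versions. These compute a predictor $\tilde x$, subject it to a relative accuracy test, and then correct it. They need only monotonicity and continuity of $F$.

Bnouhachem, Noor, Khalfaoui and Sheng [2] correct along the combined direction $(x-\tilde x)+\beta F(\tilde x)/(1+\mu)$, and report fewer iterations than the method of [13]. Their analysis assumes that $F$ is co-coercive with a known modulus $c$. It caps the step length by a multiple of $1-\mu-\beta/(4c)$, so no step is allowed once $\beta\ge4c(1-\mu)$. For related projection methods see [7, 10] and, in the co-coercive case, [4, 14].

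Since the accuracy test is retained in [2], one may suspect that the dependence on $c$ comes only from the proof. We show that the bound on $\beta$ can be removed, but the dependence on $c$ cannot. Let $\kappa=\beta/((1+\mu)c)\ge1$, and suppose that (1.1) is solvable and the accuracy test holds at each iteration.

* Step lengths that are a small multiple of $1/\kappa$ give convergence in every dimension. The parameters may vary in compact positive ranges (Theorem 4.1).
* With constant parameters, a small multiple of $1/\sqrt{n\kappa}$ also suffices (Theorem 4.4).
* For $n\ge10$, a constant step length $\alpha\le1$ exceeding a large multiple of both quantities can produce a periodic orbit (Theorem 5.4).

Thus the critical constant step length has order $1/\sqrt{\kappa\min\{n,\kappa\}}$ for $n\ge10$ (Theorem 5.5). A variant of the example makes the self-adaptive algorithm of [2] cycle for any positive cap fixed independently of $F$ (Theorem 5.6). We know of no earlier convergence theorem for this method beyond $\beta<4c(1-\mu)$, and of no earlier example of its divergence under the accuracy test.

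Several tools are borrowed. Descent estimates for combined directions are familiar for projection methods [7, 10]. Adding a gap function [3] to the squared distance is a known device for projected dynamical systems [12]. Counterexamples obtained by interpolating a cycle, including cycles on roots of unity, appear in the work of Goujaud, Dieuleveut and Taylor [5, 6]. Co-coercive interpolation is treated by Ryu, Taylor, Bergeling and Giselsson [11].

## 2. Preliminaries

In this section, we fix the notation and record two lemmas. Vector inequalities are componentwise. The projection $P$ onto $\mathbb R^n_+$ satisfies
$$(v-P(v))^T(u-P(v))\le0,\qquad u\in\mathbb R^n_+,\ v\in\mathbb R^n. \tag{2.1}$$

**2.1. Definition.** A mapping $F$ is *co-coercive with modulus* $c>0$ if
$$(F(x)-F(y))^T(x-y)\ge c\|F(x)-F(y)\|^2$$
for all $x,y$ in its domain. It is *strongly monotone* if the left side is at least a fixed positive multiple of $\|x-y\|^2$.

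A mapping $G$ is co-coercive with modulus $1/\kappa$ exactly when $I-2G/\kappa$ is nonexpansive. Kirszbraun's theorem [9] states that a nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. It gives the following variant of [11, Proposition 2].

**2.2. Lemma.** *Let $\kappa>0$, and let finitely many pairs $(X_i,g_i)\in\mathbb R^n\times\mathbb R^n$ satisfy*
$$\kappa(g_i-g_j)^T(X_i-X_j)>\|g_i-g_j\|^2,\qquad i\ne j.$$
*Then there is a strongly monotone $G:\mathbb R^n\to\mathbb R^n$, co-coercive with modulus $1/\kappa$, such that $G(X_i)=g_i$ for all $i$.*

*Proof.* For small $\tau>0$, the pairs $(X_i,g_i-\tau X_i)$ satisfy the same inequalities with $\kappa'=\kappa-\tau$. Hence $X_i\mapsto X_i-2(g_i-\tau X_i)/\kappa'$ has a nonexpansive extension $S$. The mapping $G=\frac{\kappa'}2(I-S)+\tau I$ is strongly monotone and takes the required values. Moreover, $I-2G/\kappa=(\kappa'S-\tau I)/\kappa$ is nonexpansive. □

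Throughout, $0\le\mu<1$, $0\le\rho<1$ and $0<\eta<1$ are fixed, and
$$\nu=\frac{\mu}{1+\mu},\qquad \sigma=1-\rho,\qquad \delta=\frac{1-\eta}{1+\mu}.$$
The letters $C,C_1,C_2$ denote positive constants depending only on $\mu,\rho,\eta$. The value of $C$ may change from line to line.

For scalars $x\ge0$ and $g$, define
$$\Lambda(x,g)=\tfrac12\Big(t+\sqrt{t^2+4\mu x^2}\Big),\qquad t=(1-\mu)x-(1+\mu)g.$$

**2.3. Lemma.** *Let $\tilde x=\Lambda(x,g)$, $e=x-\tilde x$ and $N=g-e$.*

(i) *$\tilde x\ge0$, $N\ge0$ and $N\tilde x=\nu e^2$.*

(ii) *If $g>0$, then $\tilde x\le x$.*

(iii) *If $y>0$ and $g=x-y+\nu(x-y)^2/y$, then $\tilde x=y$.*

(iv) *$\Lambda$ is positively homogeneous of degree one, and is $1$-Lipschitz in $x$.*

*Proof.* The number $\tilde x$ is the larger root of
$$y^2-ty-\mu x^2=(1+\mu)\big[y(g-x+y)-\nu(x-y)^2\big],$$
and the product of the roots is nonpositive. This gives (iii), $\tilde x\ge0$ and $N\tilde x=\nu e^2$. Thus $N\ge0$ if $\tilde x>0$. If $\tilde x=0$, then $\mu x=0$ and $(1+\mu)N=-t\ge0$.

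If $e<0$, then $\tilde x\ge|e|$, so $g=e+N\le e+\nu|e|<0$. This proves (ii). Homogeneity is clear. Finally, $t$ is $(1-\mu)$-Lipschitz in $x$, and the square root, being the norm of $(t,2\sqrt\mu\,x)$, is $(1+\mu)$-Lipschitz. □

## 3. The method and a basic estimate

In this section, we recall the method of [2] and estimate the progress of one iteration. In Sections 3 and 4, $F$ is co-coercive on $\mathbb R^n_+$ with modulus $c$, and the solution set $\Omega^*$ of (1.1) is nonempty. For $\beta_k>0$ put
$$G_k=\frac{\beta_k}{1+\mu}F,\qquad \kappa_k=\frac{\beta_k}{(1+\mu)c}.$$
Then $G_k$ is co-coercive with modulus $1/\kappa_k$.

**Prediction step:** Given $x^k\ge0$, set
$$\tilde x_i^k=\Lambda\big(x_i^k,G_k(x^k)_i\big),\qquad e^k=x^k-\tilde x^k, \tag{3.1}$$
subject to the accuracy test
$$\beta_k\|F(\tilde x^k)-F(x^k)\|\le\eta\|e^k\|. \tag{3.2}$$

**Correction step:** For a step length $\alpha_k>0$, set
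$$d^k=e^k+G_k(\tilde x^k),\qquad z^k=P(x^k-\alpha_kd^k),\qquad x^{k+1}=\rho x^k+\sigma z^k. \tag{3.3}$$

A sequence satisfying (3.1)–(3.3) for every $k$ is called a *run*. In [2], the parameters $\mu,\rho$ and the starting point are positive. With $D^k=e^k+G_k(\tilde x^k)-G_k(x^k)$ and $\gamma\in[1,2)$, the step length used there is
$$\alpha_k=\gamma\min\{a_k,\alpha_k^*\},\qquad \alpha_k^*=\frac{(e^k)^TD^k}{\|D^k\|^2+2(e^k)^TD^k}, \tag{3.4}$$
with the cap $a_k=(1-\mu-\beta_k/(4c))/(1+\mu)$.

Write $N^k=G_k(x^k)-e^k$ and $q^k=x^k-z^k$. Lemma 2.3 and (3.2) give
$$N^k\ge0,\qquad (N^k)^T\tilde x^k=\nu\|e^k\|^2,\qquad G_k(\tilde x^k)=D^k+N^k, \tag{3.5}$$
$$\|D^k\|\le2\|e^k\|,\qquad (e^k)^TD^k-\nu\|e^k\|^2\ge\delta\|e^k\|^2. \tag{3.6}$$
Also,
$$d^k=e^k+D^k+N^k,\qquad q^k=\min\{x^k,\alpha_kd^k\},\qquad x^{k+1}=x^k-\sigma q^k. \tag{3.7}$$

**3.1. Theorem.** *Consider a run and a point $x^*\in\Omega^*$. Put $g^k=G_k(\tilde x^k)-G_k(x^*)$ and $\Theta_k=\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2$. Then*
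$$\frac{\Theta_k}{\sigma}\ge\|q^k\|^2+2\alpha_k\Big(\delta\|e^k\|^2+\frac{\|g^k\|^2}{\kappa_k}+G_k(x^*)^Tx^k-(d^k)^Tq^k\Big). \tag{3.8}$$

*Proof.* We omit the index $k$. By convexity of the squared norm and (2.1),
$$\Theta/\sigma\ge\|q\|^2+2q^T(z-x^*)\ge\|q\|^2+2\alpha d^T(x-x^*)-2\alpha d^Tq.$$
Recall that $G(x^*)\ge0$ and $G(x^*)^Tx^*=0$. Monotonicity and (3.5) yield
$$e^T(x-x^*)=(G(x)-N)^T(x-x^*)\ge G(x^*)^Tx-N^Te-\nu\|e\|^2.$$
Co-coercivity yields
$$G(\tilde x)^T(x-x^*)=G(\tilde x)^T(\tilde x-x^*)+(D+N)^Te\ge\|g\|^2/\kappa+D^Te+N^Te.$$
Adding the last two inequalities and using (3.6), we obtain (3.8). □

**3.2. Lemma.** *If $e^k\to0$ and the $\beta_k$ lie in a compact subset of $(0,\infty)$, then every cluster point of the run belongs to $\Omega^*$.*

*Proof.* Along a subsequence, let $x^k\to x^\infty$ and $\beta_k\to\beta>0$. Then $\tilde x^k\to x^\infty$ and $N^k\to\beta F(x^\infty)/(1+\mu)$. Now pass to the limit in the first two relations of (3.5). □

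## 4. Convergence analysis

In this section, we prove two sufficient conditions for convergence. The first does not involve the dimension.

**4.1. Theorem.** *Let $0<\gamma<2$. Every run with*
$$\inf_k\beta_k>0,\qquad \inf_k\alpha_k>0,\qquad \alpha_k\le\frac{\gamma}{\kappa_k+1/\delta}$$
*converges to a solution of (1.1).*

*Proof.* Since $q^k\le x^k$, we have $G_k(x^*)^Tx^k-(d^k)^Tq^k\ge-(e^k+g^k)^Tq^k$. Completing the square in (3.8) gives
$$\Theta_k/\sigma\ge2\alpha_k\big(\delta\|e^k\|^2+\|g^k\|^2/\kappa_k\big)-\alpha_k^2\|e^k+g^k\|^2.$$
By the Cauchy–Schwarz inequality,
$$\|e^k+g^k\|^2\le(\kappa_k+1/\delta)\big(\delta\|e^k\|^2+\|g^k\|^2/\kappa_k\big).$$
Hence $\Theta_k\ge\sigma(2-\gamma)\delta\alpha_k\|e^k\|^2$, so the run is bounded and $e^k\to0$. The hypotheses also bound $\beta_k$ from above. By Lemma 3.2, a cluster point is a solution. The distance to this point is nonincreasing, so it tends to zero. □

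Under (3.2), $\alpha_k^*\ge1/4$ whenever $e^k\ne0$ [2, Theorem 4.1]. Therefore (3.4), with the cap $a_k=1/(\kappa_k+1/\delta)$, gives convergence for $\beta_k$ in any compact subset of $(0,\infty)$. For small $\kappa_k$, the cap of [2] can be the larger one.

We next show that much longer steps are possible when $n$ is small compared with $\kappa$. For the rest of this section, consider a run with $\beta_k=\beta$ and $\alpha_k=\alpha\le1$. Write $G=G_k$, and let
$$\kappa\ge\max\Big\{1,\frac{\beta}{(1+\mu)c}\Big\}. \tag{4.1}$$
The unfavorable term in (3.8) is $(N^k)^Tq^k$. We shall bound its sum over about $1/\alpha$ consecutive iterations.

**4.2. Lemma.** *For any $j,k$, put $r=\|e^j\|+\|x^k-\tilde x^j\|$. Then*
$$\|e^k\|\le Cr,\qquad (N^k)^T\tilde x^j\le Cr^2,\qquad \|N^k-N^j\|\le C\sqrt\kappa\,r.$$

*Proof.* Co-coercivity, (3.5) and $(N^j)^T\tilde x^k\ge0$ give
$$\frac1\kappa\|G(\tilde x^k)-G(\tilde x^j)\|^2+(N^k)^T\tilde x^j\le(D^k-D^j)^T(\tilde x^k-\tilde x^j)+\nu\|e^k\|^2+\nu\|e^j\|^2.$$
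Substituting $\tilde x^k-\tilde x^j=(x^k-\tilde x^j)-e^k$ and using (3.6), we get
$$\frac1\kappa\|G(\tilde x^k)-G(\tilde x^j)\|^2+(N^k)^T\tilde x^j+\delta\|e^k\|^2\le2r\|e^k\|+r^2.$$
All terms on the left are nonnegative. Thus $\|e^k\|\le3r/\delta$, and the right side is at most $7r^2/\delta$. This proves the first two bounds. The third follows from $N^k=G(\tilde x^k)-D^k$, (3.6) and $\kappa\ge1$. □

Define $\Psi_k=(N^k)^Tx^k\ge0$.

**4.3. Lemma.** *Let $j<l\le j+4/\alpha$ and $M^2=\|e^j\|^2+\sum_{k=j}^{l-1}\|q^k\|^2$. Then*
$$\|x^k-x^j\|+\|e^k\|\le CM,\qquad j\le k\le l, \tag{4.2}$$
*and*
$$\sigma\sum_{k=j}^{l-1}(N^k)^Tq^k\le\Psi_j-\Psi_l+C\sqrt{n\kappa}\,M^2. \tag{4.3}$$

*Proof.* Put $R_k=\|e^j\|^2+\|x^k-\tilde x^j\|^2$. By (3.7), $q_i^k=\theta_i\alpha d_i^k$ with $\theta_i\in[0,1]$. Since $N^k,x^k,\tilde x^j\ge0$, Lemma 4.2 gives
$$(q^k)^T(\tilde x^j-x^k)\le3\alpha\|e^k\|\,\|\tilde x^j-x^k\|+\alpha(N^k)^T\tilde x^j\le C\alpha R_k.$$
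Consequently $R_{k+1}\le(1+C\alpha)R_k+\|q^k\|^2$. As $R_j=2\|e^j\|^2$ and $\alpha(l-j)\le4$, we obtain $R_k\le CM^2$ for $j\le k\le l$. Lemma 4.2 now gives (4.2) and
$$\|N^k-N^j\|\le C\sqrt\kappa\,M,\qquad j\le k\le l. \tag{4.4}$$

By (3.7), the negative part $q^k_-$ of $q^k$ satisfies $q^k_-\le\alpha|e^k+D^k|$. With sums over $j\le k<l$, it follows that
$$\begin{aligned}\sum\|q^k\|\le\sum\|q^k\|_1&=\frac{\mathbf 1^T(x^j-x^l)}\sigma+2\sum\|q^k_-\|_1\\&\le\sqrt n\Big(\frac{\|x^j-x^l\|}\sigma+6\alpha\sum\|e^k\|\Big)\le C\sqrt n\,M.\end{aligned}$$
Together with (4.4), this yields
$$\sigma\sum(N^k)^Tq^k\le(N^j)^T(x^j-x^l)+C\sqrt{n\kappa}\,M^2.$$
Finally, by (3.5),
$$(N^j)^T(x^j-x^l)=\Psi_j-\Psi_l+(N^l-N^j)^Te^l+\nu\|e^l\|^2-(N^j)^T\tilde x^l,$$
which is at most $\Psi_j-\Psi_l+C\sqrt\kappa\,M^2$. □

**4.4. Theorem.** *There is a constant $C_1$ such that, under (4.1), every run with constant $\beta$ and constant step length*
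$$0<\alpha\le\frac1{C_1\sqrt{n\kappa}}$$
*converges to a solution of (1.1).*

*Proof.* Take $C_1\ge18/\delta$ and put $E_k=\|q^k\|^2+\alpha\|e^k\|^2$. Since
$$2\alpha(e^k+D^k)^Tq^k\le\tfrac12\|q^k\|^2+18\alpha^2\|e^k\|^2,$$
Theorem 3.1 gives, for every $x^*\in\Omega^*$,
$$\Theta_k\ge\tfrac{\sigma\delta}2E_k-2\alpha\sigma(N^k)^Tq^k. \tag{4.5}$$

Let $L=\lceil1/\alpha\rceil$. For $t\ge0$, choose $j_t$ minimizing $\|e^k\|$ over $tL\le k<(t+1)L$. Then
$$j_{t+1}-j_t\le4/\alpha,\qquad \|e^{j_t}\|^2\le\alpha\sum_{tL\le k<(t+1)L}\|e^k\|^2.$$
Let $M_t$ be the number $M$ of Lemma 4.3 for $(j,l)=(j_t,j_{t+1})$. The blocks $[tL,(t+1)L)$ with $1\le t<T$ lie in $[j_0,j_T)$, so
$$\sum_{t<T}M_t^2\le\|e^{j_0}\|^2+\sum_{j_0\le k<j_T}E_k. \tag{4.6}$$

Set $W_t=\|x^{j_t}-x^*\|^2+2\alpha\Psi_{j_t}\ge0$. If $C_1$ is large enough, (4.3) and (4.5) imply
$$W_{t+1}\le W_t-\frac{\sigma\delta}2\sum_{j_t\le k<j_{t+1}}E_k+\frac{\sigma\delta}4M_t^2. \tag{4.7}$$
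Summing and using (4.6), we find that $\sum E_k<\infty$, and hence $\sum M_t^2<\infty$. By (4.7), $W_t$ converges for every $x^*\in\Omega^*$.

In particular, $\{x^{j_t}\}$ and $\{N^{j_t}\}$ are bounded and $e^k\to0$. Since $\Psi_k=(N^k)^Te^k+\nu\|e^k\|^2$, we have $\Psi_{j_t}\to0$. By Lemma 3.2, we may take $x^*$ to be a cluster point of $\{x^{j_t}\}$. Then $W_t\to0$, and (4.2) shows that the whole run converges to $x^*$. □

**4.5. Remark.** Test (3.2) holds whenever $\beta_k\le\eta c$. Suppose that $\beta_k$ is never increased, and is reduced by a fixed factor whenever the test fails. Then it is eventually constant, and Theorem 4.4 applies with the initial value of $\beta$ in (4.1).

## 5. Periodic examples

In this section, we show that Theorems 4.1 and 4.4 together are optimal up to constants. We prescribe points and values of $G$ along a cycle, and then interpolate.

The coordinates form three blocks. In the first, the iterates move on a circle, which by itself violates monotonicity. The second separates the predictors from one another. The third lies near the boundary and restores monotonicity through a large value of $G$. Test (3.2) does not detect this value, because it is the same at $x^k$ and $\tilde x^k$.

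**5.1. Construction of the data.** Let $0<\alpha\le1$ and $0<\varepsilon\le1/10$, and let $p$ be an integer with $2\le p\le2/\alpha$. Put
$$\zeta=10^{-5}\sigma\varepsilon^2,\qquad b=\frac\varepsilon{\sqrt p},\qquad s=\zeta\sigma\alpha pb,\qquad K=\frac{60}{\sigma s}.$$
These numbers satisfy
$$s\le2\zeta b,\qquad \frac{s}{(p-1)\sigma\alpha}\le2\zeta b,\qquad K\ge60,\qquad \alpha K\ge s, \tag{5.1}$$
where the last inequality follows from $s^2\le2\alpha$.

Let $m$ be the least multiple of $p$ with $m\ge10\pi/(\sigma\alpha\varepsilon)$, so that $m\le20\pi/(\sigma\alpha\varepsilon)$. Define
$$\varphi=\frac{2\pi}m,\qquad \omega=\exp(\mathrm i\varphi),\qquad V=\frac{1-\omega}{2\sigma\alpha},\qquad v=|V|,\qquad V_\pm=V\pm\varepsilon v.$$
Since $v=\sin(\pi/m)/(\sigma\alpha)$ and $\operatorname{Re}V=\sigma\alpha v^2$, we have
$$\varepsilon/32\le v\le\varepsilon/10,\qquad 0\le\operatorname{Re}V\le v^2,\qquad p\varphi\le\sigma. \tag{5.2}$$
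Write $\Delta_{jk}=|\omega^j-\omega^k|$.

We define points $x^k,\tilde x^k\in\mathbb R^{4p+2}$ and values at these points, all $m$-periodic in $k$. We also set $x^*=0$ and $G(x^*)=0$.

*Block I* is $\mathbb R^2$, identified with $\mathbb C$. With $w_k=\omega^k/v$, its data are
$$x^k=w_k,\qquad \tilde x^k=(1-V_-)w_k,\qquad G(x^k)=V_-w_k,\qquad G(\tilde x^k)=V_+w_k.$$

*Block II* is $\mathbb R^p$. Let $f_k$ be the coordinate vector with index $k\bmod p$. The data are
$$x^k=0,\qquad \tilde x^k=-\varepsilon f_k,\qquad G(x^k)=\varepsilon f_k,\qquad G(\tilde x^k)=-\varepsilon f_k.$$

*Block III* consists of $p$ groups of three coordinates, indexed modulo $p$. We denote this block of $x^k,\tilde x^k$ by $y^k,\tilde y^k$. Let $u_k\in[1,3]^3$ have entries $2+\cos(k\varphi+2\pi i/3)$, $i=0,1,2$. Then
$$\mathbf 1^Tu_k=6,\qquad u_j^Tu_k=\tfrac{27}2-\tfrac34\Delta_{jk}^2,\qquad \|u_j-u_k\|_\infty\le\Delta_{jk}. \tag{5.3}$$
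For group $h$ at time $k$, let $l\in\{0,\dots,p-1\}$ satisfy $k+l\equiv h\pmod p$, and set
$$y_h^k=s\big((1-t)u_{k+l}+t\rho\,u_{k+l-p}\big),\qquad t=\frac l{p-1}. \tag{5.4}$$
The group with $l=0$ is called *active*.

The value $G(x^k)$ is $Ku_k$ in the active group and $b\mathbf 1$ in every other group. Define $\tilde y^k$ from $y^k$ and these values by (3.1). Finally, $G(\tilde x^k)$ is $Ku_k$ in the active group, and in every other group $h$ it is
$$-(y_h^k-\tilde y_h^k)-\frac{y_h^{k+1}-y_h^k}{\sigma\alpha}. \tag{5.5}$$

As before, $e^k=x^k-\tilde x^k$ and $d^k=e^k+G(\tilde x^k)$.

**5.2. Lemma.** *In Blocks I and II, $G(x^k)=e^k$ and $x^{k+1}=x^k-\sigma\alpha d^k$. In Block III, (3.3) holds with $\alpha_k=\alpha$, the entries of (5.5) lie in $[-b,b]$, and*
$$0\le\tilde y^k\le y^k\le3s\mathbf 1,\qquad \tilde y^k\le36\zeta s\mathbf 1. \tag{5.6}$$
*For the full vectors,*
$$\big|\|e^k\|-1\big|\le3\varepsilon,\qquad \|G(\tilde x^k)-G(x^k)\|\le5\varepsilon. \tag{5.7}$$

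*Proof.* In Block I, $d^k=2Vw_k$, so $w_k-\sigma\alpha d^k=\omega w_k$. In Block II, $d^k=0$.

In Block III, all entries of $G(x^k)$ are at least $b$. Lemma 2.3(ii) and (5.4) give the first part of (5.6). By Lemma 2.3(i), each entry of $\tilde y^k$ is at most $9s^2/(b-3s)\le18s^2/b\le36\zeta s$.

In the active group, $\alpha d^k\ge\alpha Ku_k\ge su_k$. Thus $z^k=0$ there, and the next iterate is $\rho su_k$, as (5.4) requires. In an inactive group,
$$y_h^{k+1}-y_h^k=\frac{s}{p-1}(u_{k+l}-\rho u_{k+l-p}). \tag{5.8}$$
The entries of the last bracket lie in $[\sigma-p\varphi,3]\subset[0,3]$. Hence $d^k=-(y_h^{k+1}-y_h^k)/(\sigma\alpha)\le0$ in this group. The projection has no effect, and (3.3) holds. By (5.1), the entries of (5.5) have modulus at most $12\zeta b\le b$.

The first block of $e^k$ has norm within $\varepsilon$ of $1$, and the other two have norm at most $\varepsilon$. Finally,
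$$\|G(\tilde x^k)-G(x^k)\|^2\le4\varepsilon^2+4\varepsilon^2+3p(2b)^2=20\varepsilon^2.\qquad\square$$

For two of the $2m+1$ labeled points, put $B(X,Y)=(G(X)-G(Y))^T(X-Y)$.

**5.3. Lemma.** *If $\kappa\ge200K^2/\varepsilon^2$, then any two differently labeled points satisfy*
$$\kappa B(X,Y)>\|G(X)-G(Y)\|^2.$$

*Proof.* Write $\Delta=\Delta_{jk}$. Let $\chi=0$ if $j\equiv k\pmod p$, and $\chi=1$ otherwise. We claim the following lower bounds for the contributions of the blocks to $B$.

| Pair | Block I | Block II | Block III |
|---|---|---|---|
| $x^j,\ x^k$ | $-32\Delta^2$ | $0$ | $40\Delta^2+59\chi$ |
| $\tilde x^j,\ \tilde x^k$ | $9\Delta^2$ | $2\varepsilon^2\chi$ | $-\Delta^2-\varepsilon^2\chi/2$ |
| $x^j,\ \tilde x^k$ | $-\Delta^2$ | $\varepsilon^2$ | $20\Delta^2-\varepsilon^2/2$ |
| $x^k,\ x^*$ | $-32$ | $0$ | $810$ |
| $\tilde x^k,\ x^*$ | $9$ | $0$ | $-\varepsilon^2/2$ |

The column for Block II follows directly from its definition.

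*Block I.* By (5.2),
$$\frac{\operatorname{Re}V_-}{v^2}\ge-\frac\varepsilon v\ge-32,\qquad \frac{\operatorname{Re}\big(V_+(1-\overline{V_-})\big)}{v^2}=\frac{\operatorname{Re}V+\varepsilon v}{v^2}-1+\varepsilon^2\ge9.$$
These inequalities give all rows except the third. For that row put $w=w_j-w_k$, so that $\langle w_k,w\rangle=-|w|^2/2$ in the real inner product. The contribution is
$$\langle V_-w-2\varepsilon vw_k,\ w+V_-w_k\rangle=\Big(\operatorname{Re}V-\frac{|V_-|^2}2\Big)\frac{\Delta^2}{v^2}+\frac{2\varepsilon}v(\varepsilon v-\operatorname{Re}V)\ge-\Delta^2.$$

*Block III.* Let $H_k$ equal $Ku_k$ in the group active at time $k$, and zero elsewhere. Each of $G(x^k)$ and $G(\tilde x^k)$ equals $H_k$ plus a remainder with entries in $[-b,b]$. The remainders contribute at most $3p\cdot2b\cdot3s\le\varepsilon^2/6$ in modulus to any $B$. Also, by (5.3) and (5.6),
$$0\le H_j^T\tilde y^k\le216K\zeta s\le\varepsilon^2/6. \tag{5.9}$$

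Let $l\in\{0,\dots,p-1\}$ satisfy $j+l\equiv k\pmod p$, and put $t=l/(p-1)$ and $\Delta'=\Delta_{k,j+l}$. By (5.3) and (5.4),
$$\begin{aligned}(H_j-H_k)^Ty^j&=Ks\Big(\tfrac{27}2-(1-t)u_k^Tu_{j+l}-t\rho\,u_k^Tu_{j+l-p}\Big)\\&\ge60\Big(\tfrac{27}2t+\tfrac34(1-t)\Delta'^2\Big).\end{aligned}$$
Since $\Delta_{j,j+l}\le l\varphi\le t$ and $\Delta'\le2$, we have $\Delta^2\le2(1-t)\Delta'^2+10t$. Therefore
$$(H_j-H_k)^Ty^j\ge60t+20\Delta^2. \tag{5.10}$$

For the first row, add (5.10) to the same inequality with $j,k$ interchanged. If $\chi=1$, the two values of $t$ sum to $p/(p-1)>1$. If $\chi=0$, the remainders cancel. This proves the first row.

The third row follows from (5.9), (5.10) and the bound on the remainders. The fourth follows from $H_k^Ty^k=27Ks/2\ge810$, because the remainder of $G(x^k)$ is nonnegative. The fifth row, and the second when $\chi=1$, follow from (5.9) and the bound on the remainders.

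It remains to treat the second row when $\chi=0$. In the active group, homogeneity shows that the predictors are $\Lambda(s,K)u_j$ and $\Lambda(s,K)u_k$, so this group contributes a nonnegative amount. In the other groups, the entries of $y^j-y^k$ have modulus at most $s\Delta$. The same holds for $\tilde y^j-\tilde y^k$, by Lemma 2.3(iv). By (5.5), (5.8) and (5.1), the corresponding entries of $G(\tilde x^j)-G(\tilde x^k)$ have modulus at most
$$2s\Delta+\frac{2s\Delta}{(p-1)\sigma\alpha}\le b\Delta. \tag{5.11}$$
The contribution is thus at least $-3pbs\Delta^2\ge-\Delta^2$. The table is proved.

We now add the columns. In the first two rows with $\chi=0$, we get $B\ge8\Delta^2>0$, while (5.3) and (5.11) give
$$\|G(X)-G(Y)\|^2\le\big((1+\varepsilon)^2+\tfrac32K^2+3\varepsilon^2\big)\Delta^2\le2K^2\Delta^2.$$
In all other cases $B\ge\varepsilon^2/2$. Every prescribed value has norm at most $4K$, so $\|G(X)-G(Y)\|^2\le64K^2$. The assertion follows in both cases. □

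**5.4. Theorem.** *There is a constant $C_2\ge1$ with the following property. Let $n\ge10$, $0<\alpha\le1$ and $\beta,c>0$, and suppose that $\kappa=\beta/((1+\mu)c)$ satisfies*
$$\kappa\alpha^2\min\{n,1/\alpha\}\ge C_2. \tag{5.12}$$
*Then there is a strongly monotone $F:\mathbb R^n\to\mathbb R^n$, co-coercive with modulus $c$, for which (1.1) has a unique solution and the method has a nonconstant periodic run with $\beta_k=\beta$ and $\alpha_k=\alpha$. If $\rho>0$, all its iterates are positive.*

*Proof.* Use the data above with
$$\varepsilon=\eta/20,\qquad p=\min\big\{\lfloor(n-2)/4\rfloor,\lfloor2/\alpha\rfloor\big\}.$$
Then $p\ge2$ and $p\ge\frac17\min\{n,1/\alpha\}$. Since $K^2=C/(\alpha^2p)$, Lemma 5.3 applies if $C_2$ is large enough.

We move Blocks I and II away from the boundary. Add a number $T$ to every coordinate of these blocks, at all points including $x^*$. In the same coordinates, replace the value $G(x^k)_i=e_i^k$ by
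$$G(x^k)_i=e_i^k+\nu(e_i^k)^2/\tilde x_i^k. \tag{5.13}$$
Differences of points and the directions $d^k$ are unchanged, and the values change by $O(1/T)$.

For large $T$, the vectors $x^k$, $\tilde x^k$, $x^*$ and $x^k-\alpha d^k$ are positive in these blocks. Thus (3.1) holds by Lemma 2.3(iii), and (3.3) holds by Lemma 5.2. The finitely many strict inequalities of Lemma 5.3 persist. Test (3.2) also holds, by (5.7) and
$$5(1+\mu)\varepsilon\le\eta/2<\eta(1-3\varepsilon).$$

Append $n-4p-2$ coordinates in which all points equal $1$ and all values equal $0$. Extend the data by Lemma 2.2, and put $F=(1+\mu)G/\beta$. This mapping is co-coercive with modulus $c$. Since $x^*\ge0$ and $F(x^*)=0$, the point $x^*$ solves (1.1). It is the only solution by strong monotonicity. Positivity in Block III for $\rho>0$ follows from (5.4). □

Define the *critical step length* $\bar\alpha(n,\kappa)$ as the supremum of the numbers $a\in(0,1]$ with the following property: for every solvable NCP in $\mathbb R^n$ that is co-coercive with modulus $c$, every run with constant $\beta=(1+\mu)c\kappa$ and constant $\alpha\in(0,a]$ converges to a solution. By scaling, this number does not depend on $c$.

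**5.5. Theorem.** *For all $n\ge10$ and $\kappa\ge1$,*
$$\frac{1}{C\sqrt{\kappa\min\{n,\kappa\}}}\le\bar\alpha(n,\kappa)\le\frac{C}{\sqrt{\kappa\min\{n,\kappa\}}}.$$

*Proof.* Note that $1/\sqrt{\kappa\min\{n,\kappa\}}=\max\{1/\kappa,1/\sqrt{n\kappa}\}$. Theorem 4.1 gives convergence for $\alpha\le\delta/(2\kappa)$, and Theorem 4.4 gives it for $\alpha\le1/(C_1\sqrt{n\kappa})$. This proves the lower bound.

Every $\alpha\le1$ with $\alpha\ge C_2\max\{1/\kappa,1/\sqrt{n\kappa}\}$ satisfies (5.12), so Theorem 5.4 gives the upper bound. If there is no such $\alpha$, the bound follows from $\bar\alpha\le1$. □

We finally consider the detailed algorithm of [2, Section 4]. It starts from $\beta_0=1$ and monitors
$$r_k=\beta_k\|F(\tilde x^k)-F(x^k)\|/\|e^k\|.$$
It decreases $\beta_k$ if $r_k>\eta$, increases it for the next iteration if $r_k\le0.3$, and otherwise leaves it unchanged. The step length is (3.4), and the algorithm stops when $\|\min\{x^k,F(x^k)\}\|_\infty$ is small.

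**5.6. Theorem.** *Let $0.3<\eta<1$ and $0<\gamma<2$. In (3.4), let $a_k=a(\beta_k)$ for any prescribed function with $a(1)\in(0,\infty]$. Then there are a strongly monotone, co-coercive $F:\mathbb R^{11}\to\mathbb R^{11}$ and a starting point, positive if $\rho>0$, for which the self-adaptive algorithm is periodic and*
$$\|\min\{x^k,F(x^k)\}\|_\infty\ge1/2\quad\text{for all }k.$$

*Proof.* For $0<\tau<1$ put
$$r(\tau)=\frac{2(1+\mu)\tau}{\sqrt{1+\tau^2}},\qquad A(\tau)=\frac{1-\tau^2}{3-\tau^2}.$$
Choose a compact interval $J\subset(0,1)$ on which $0.3<r(\tau)<\eta$, and an interior point $\tau_0$ of $J$. Set $\alpha=\gamma\min\{a(1),A(\tau_0)\}\in(0,1)$.

Take the data of 5.1 with this $\alpha$ and $p=2$. For an $m$-periodic sequence $\theta_k\in J$, append one coordinate with
$$x^k=x^*=0,\qquad \tilde x^k=-\theta_k,\qquad G(x^k)=\theta_k,\qquad G(\tilde x^k)=-\theta_k,\qquad G(x^*)=0.$$
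In this coordinate $d^k=0$, and the contribution to every $B(X,Y)$ is nonnegative. Translate it by $T$ together with Blocks I and II, and apply (5.13) to all translated coordinates. For fixed $\varepsilon$ and large $T$, relations (3.1) and (3.3) hold and all the numbers $B(X,Y)$ are positive, uniformly in the choice of the $\theta_k$.

In the new coordinate, $e^k=\theta_k$ and $D^k=-\theta_k+O(1/T)$. Take first $\varepsilon$ small and then $T$ large. By (5.7), $r_k$ and $\alpha_k^*$ are then as close as we wish to $r(\theta_k)$ and $A(\theta_k)$, uniformly in $k$ and $\theta_k\in J$. In particular, $0.3<r_k<\eta$.

The number $\alpha_k^*$ depends continuously on $\theta_k$ and does not depend on the other $\theta_j$ in a period. Since $A$ is strictly decreasing, the intermediate value theorem gives, for each $k$ modulo $m$, a value $\theta_k\in J$ with $\alpha_k^*=A(\tau_0)$.

The finitely many numbers $B(X,Y)$ are positive, so Lemma 2.2 applies for some $\kappa$. Put $F=(1+\mu)G$. The algorithm keeps $\beta_k=1$, selects $\alpha_k=\alpha$, and follows the cycle. For large $T$, one of the two coordinates of Block I has $|F_i(x^k)|\ge1/2$ and $x_i^k\ge1$, which gives the last assertion. □

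**5.7. Remark.** Theorem 5.6 covers the cap of [2] computed from any guessed modulus for which that cap is positive at $\beta=1$. It also covers the removal of the cap. It does not contradict the convergence theorem of [2], where $c$ is a true modulus of $F$.

## 6. Concluding remarks and outlook

The restriction $\beta<4c(1-\mu)$ can be replaced by a joint restriction on $\alpha$ and $\beta$, whose order is now known for constant parameters and $n\ge10$. A guarantee valid in all dimensions allows the product $\alpha\beta$ to be of order $c$ and no larger. In a fixed dimension with $\beta\ge(1+\mu)nc$, the largest safe product has order $\sqrt{\beta c/n}$, provided the accuracy test is passed. The proofs include $\mu=\rho=0$, so the same conclusions hold for the Euclidean projection method with the combined direction on $\mathbb R^n_+$.

We have not optimized the constants or the dimensions $10$ and $11$. It remains open whether Theorem 4.4 extends to parameters $\beta_k$ that increase and decrease infinitely often, and whether affine mappings allow longer steps.
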